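# Simultaneous Confidence Bands From Four-Point Distributions for Kernel Smoothing With Longitudinal Data

Claude

*Autonomous unpublished manuscript*

When intrasubject correlation contributes to its asymptotic variance, the normalized kernel estimator of a time-varying coefficient behaves, at distinct time points, like a Gaussian process plus independent standard normal noise. A Bonferroni band on $M$ grid points uses this law one point at a time and is too wide by a constant factor. We ask how many points must be used at a time, and show that four are enough. If the process has a Hölder continuous covariance, then every random vector with the same four-dimensional marginals has maximum modulus at most $(2\log M)^{1/2}+O_p(1)$. If the process also has rank at most four, then the Gaussian critical value is asymptotically valid for all such vectors. In the positively equicorrelated case, four is the least number that determines the limit distribution of the maximum. Three-dimensional marginals allow the maximum to be smaller by a constant factor, and two-dimensional marginals allow it to be larger by a constant factor. Whether three points suffice for coverage alone is left open.

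KEY WORDS: Bonferroni inequality; Equicorrelated normal variables; Extreme values; Varying-coefficient model.

## 1. INTRODUCTION

Suppose that $n$ independent subjects are followed over time, and that the $i$th is measured at times $t_{i1},\ldots,t_{in_i}$. The varying-coefficient model relates the outcome to a covariate vector through

$$Y_{il}=\mathbf X_i^T(t_{il})\boldsymbol\beta(t_{il})+\varepsilon_{il}.\tag{1}$$

Wu, Chiang, and Hoover (1998) obtained the joint limit distribution of a kernel estimator of $\boldsymbol\beta$ at any fixed number $J$ of time points. No Gaussian approximation for the whole curve was then available. They therefore followed Knafl, Sacks, and Ylvisaker (1985) and applied the Bonferroni inequality on a grid of $M$ points, which uses only the case $J=1$. Their Remark 8 points to the higher-order inequalities of Hoover (1990) as a possible remedy for the resulting conservativeness.

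This raises a question about the limit theorem itself. If the distributions at every $J$ grid points are known, and nothing else, how narrow a band is justified as $M\to\infty$?

Earlier work falls into two groups. The first uses the full joint distribution. Maxima of strongly dependent Gaussian variables were studied by Berman (1962) and Mittal and Ylvisaker (1975). For equicorrelated normal statistics, Dey and Bhandari (2021) showed that the Bonferroni error rate tends to 0, and Hiltunen and Rho (2026) proposed an adjustment under joint normality. For sums of independent vectors, Chernozhukov, Chetverikov, and Kato (2017) approximated the whole $M$-dimensional law.

The second group uses only low-order information. It includes the inequalities of Hunter (1976), Worsley (1982), and Hoover (1990), and the linear programming approach of Hailperin (1965). Linial and Nisan (1990) showed that, for general events, intersections of order $M^{1/2}$ are needed to approximate the probability of a union within a constant factor. Benjamini, Gurel-Gurevich, and Peled (2012) posed the analog of our question for Boolean functions of bits with independent marginals.

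The aim of this article is to show that a bounded order suffices in the strongly dependent longitudinal setting. Four-point distributions remove the entire first-order excess width of the Bonferroni band. They also give a sharp answer in the simplest correlated model. Without intrasubject correlation, pairs of points determine the maximum to within $o_p(1)$. With equicorrelation of any fixed positive size, the number needed to determine its limit distribution is exactly four.

Section 2 describes the estimator and the critical values. Section 3 states the main results, and Section 4 applies them to the kernel estimator. The proofs are in four appendixes.

## 2. THE KERNEL ESTIMATOR AND ITS $J$-POINT DISTRIBUTIONS

### 2.1 The Estimator

Let $N=\sum_i n_i$, $\mathbf X_{il}=\mathbf X_i(t_{il})$, and $K_{il}(t)=K((t-t_{il})/h)$. The local least squares estimator is

$$\hat{\boldsymbol\beta}(t)=\hat{\mathbf H}^{-1}(t)\frac1{Nh}\sum_{i,l}K_{il}(t)\mathbf X_{il}Y_{il},\qquad \hat{\mathbf H}(t)=\frac1{Nh}\sum_{i,l}K_{il}(t)\mathbf X_{il}\mathbf X_{il}^T.$$

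Write $\bar{\boldsymbol\beta}(t)$ for its conditional mean given the times and covariates. We seek a band for $\mathbf A^T\bar{\boldsymbol\beta}$, where $\mathbf A\ne\mathbf 0$ is fixed, on the grid $\xi_j=(j-1)/(M-1)$, $j=1,\ldots,M$. The following assumptions are used for the estimator; Section 3 does not need them.

a. $h=h_0N^{-1/5}$, $N^{-6/5}\sum n_i^2\to\lambda\in(0,\infty)$, $\max n_i=O(N^{1/3})$, and $M\asymp1/h$.

b. The times are iid with density $f$, and the $\mathbf X_i$ are iid uniformly bounded processes. The errors are $\varepsilon_{il}=Z_i(t_{il})+W_{il}$, where the $Z_i$ are iid mean 0 processes and the $W_{il}$ are iid with mean 0. These four families are independent. For some $c>0$, $\sup_tEe^{c|Z_1(t)|}+Ee^{c|W_{11}|}<\infty$.

c. On a neighborhood of $[0,1]$, the functions $f(t)$, $\rho(s,t)=E[Z_1(s)Z_1(t)]$, and $\boldsymbol\eta(s,t)=E[\mathbf X_1(s)\mathbf X_1^T(t)]$ are Hölder continuous. Moreover, $f(t)>0$, $\rho(t,t)>0$, and $\boldsymbol\eta(t,t)$ is positive definite.

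d. $K$ is a bounded probability density supported on $[-1,1]$.

Put $\sigma^2(t)=\rho(t,t)+EW_{11}^2$, $\mu_2=\int K^2$, and $\mathbf a(t)=\boldsymbol\eta^{-1}(t,t)\mathbf A$. Define

$$v^2(t)=\frac{\mu_2\sigma^2(t)\mathbf A^T\mathbf a(t)}{f(t)},\qquad R(s,t)=\frac{\lambda h_0\rho(s,t)\,\mathbf a^T(s)\boldsymbol\eta(s,t)\mathbf a(t)}{v(s)v(t)}.\tag{2}$$

Here $v^2(t)$ is the asymptotic variance that independent measurements would give. In this notation, the limit found by Wu et al. (1998, theorem A.1) for

$$(Nh)^{1/2}\mathbf A^T\{\hat{\boldsymbol\beta}(t)-\bar{\boldsymbol\beta}(t)\}/v(t)\tag{3}$$

at distinct points is a Gaussian process with covariance $R$ plus independent standard normal noise.

### 2.2 Critical Values Based on $J$ Points

Now let $R$ be any nonzero Hölder continuous covariance function on $[0,1]^2$. Let $G$ be the continuous mean 0 Gaussian process with covariance $R$. The rank of $R$ is the dimension of the linear span of the variables $G(t)$. Define

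$$U_j^0=G(\xi_j)+e_j,\qquad j=1,\ldots,M,$$

where the $e_j$ are iid $N(0,1)$ and independent of $G$. The *equicorrelated case* is $R\equiv\tau^2>0$. It arises in (2) from a random intercept, time-invariant covariates, and uniformly distributed times.

Let $\mathcal P_J$ be the class of random vectors $\mathbf U$ in $\mathbb R^M$ whose $J$-dimensional marginals all agree with those of $\mathbf U^0$. Exchangeability is not assumed. With $\|\cdot\|$ denoting the supremum norm, the smallest critical value justified by the $J$-point distributions is

$$c_J(\alpha)=\inf\{u:P(\|\mathbf U\|>u)\le\alpha\ \text{ for all }\mathbf U\in\mathcal P_J\},\qquad 0<\alpha<1.$$

Put $\ell=(2\log M)^{1/2}$. The Bonferroni inequality is attained by disjoint events, so

$$c_1(\alpha)\sim\ell\,\{1+\max_tR(t,t)\}^{1/2}.$$

On every fixed subinterval, both $\max e_j$ and $-\min e_j$ equal $\ell+o_p(1)$. Continuity of $G$ therefore gives $\|\mathbf U^0\|-\ell\to\|G\|$ in probability. The distribution function of $\|G\|$ is continuous and strictly increasing on $[0,\infty)$; let $q_\alpha$ be its $1-\alpha$ quantile. Since $\mathbf U^0\in\mathcal P_J$,

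$$c_J(\alpha)\ge\ell+q_\alpha+o(1)\quad\text{uniformly in }J.\tag{4}$$

## 3. ASYMPTOTIC BEHAVIOR OF THE MAXIMAL DEVIATION

To cover estimators, we allow the marginals to be only approximately Gaussian. We say that $\mathbf U$ satisfies the *$J$-point condition* if, for some $c>0$,

$$E\exp\Big(\sum_{p=1}^Js_pU_{j_p}\Big)=\{1+O(M^{-c})\}\exp\Big[\frac12\sum_{p,q=1}^Js_ps_q\{D_{j_pj_q}+\kappa_MR(\xi_{j_p},\xi_{j_q})\}\Big]\tag{5}$$

uniformly over real $|s_p|\le2\ell$ and all indices, distinct or not. Here $\kappa_M\to1$, and $(D_{ij})$ is a symmetric matrix with $D_{jj}=1$, $D_{ij}\ge0$, and $D_{ij}=0$ for $|i-j|\ge b$, where $b$ is fixed. Members of $\mathcal P_J$ satisfy (5) exactly, with $b=1$ and $\kappa_M=1$.

**Theorem 1.** Suppose that $R$ is nonzero and Hölder continuous.

a. If $\mathbf U$ satisfies the 4-point condition, then $\|\mathbf U\|\le\ell+O_p(1)$. In particular, $c_4(\alpha)=\ell+O(1)$.

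b. Suppose that $\mathbf U$ satisfies the $J$-point condition for one fixed $J\ge\max(4,\operatorname{rank}R)$, or for every fixed $J$. Then, for all $x$,
$$\limsup_{M\to\infty}P(\|\mathbf U\|>\ell+x)\le P(\|G\|\ge x).$$
In particular, $c_J(\alpha)=\ell+q_\alpha+o(1)$ if $J\ge\max(4,\operatorname{rank}R)$, or if $J\to\infty$ arbitrarily slowly.

*Proof.* See Appendix A.

In the equicorrelated case, four points also bound the maximum from below, and fewer points do not.

**Theorem 2.** Suppose that $R\equiv\tau^2>0$. For every sequence $\mathbf U\in\mathcal P_4$,
$$\|\mathbf U\|-\ell\to|N(0,\tau^2)|\quad\text{in distribution}.$$

*Proof.* See Appendix B.

**Theorem 3.** Suppose that $R\equiv\tau^2>0$. There is a constant $c=c(\tau)>0$ for which the following hold.

a. Some sequence $\mathbf U\in\mathcal P_3$ satisfies $P\{\|\mathbf U\|\le(1-c)\ell\}\to1$.

b. Some sequence $\mathbf U\in\mathcal P_2$ satisfies $P\{\|\mathbf U\|\ge(1+c)\ell\}\to1$. Hence $\liminf c_2(\alpha)/\ell>1$.

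*Proof.* See Appendix C.

*Remark 1.* Theorem 3 is an effect of the intrasubject correlation. If $R\equiv0$, then members of $\mathcal P_2$ have pairwise independent coordinates. The first two moments of the number of exceedances then give $\|\mathbf U\|=\ell+o_p(1)$.

*Remark 2.* The classical inequalities, applied in the usual way, do not give Theorem 1. Let $E_j$ be the event that the standardized $|U_j^0|$ exceeds a common level tending to infinity. The correlations are bounded away from $\pm1$, so $P(E_i\mid E_j)\to0$ uniformly in $i\ne j$. Hoover's bound of any fixed order is therefore asymptotic to the Bonferroni sum. Our proof instead uses the coordinates that lie far from the critical level to locate $G$.

*Remark 3.* Two ingredients are familiar. One is bounding a maximum by an exponential sum, as in the random energy model (Derrida 1981). The other is forcing a quadratic identity through a fourth-order mean, as with four-cycles in quasi-random graphs (Chung, Graham, and Wilson 1989). For an *infinite exchangeable* sequence, the second device shows that four jointly Gaussian coordinates make the whole sequence Gaussian. We recall that statement from the literature, without a precise reference, and claim no credit for it. It does not apply to finite vectors, which need not be extendible and whose maxima can be changed by a single coordinate.

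*Remark 4.* The rank restriction in Theorem 1b cannot be dropped for fixed $J$. Let $G=\sum_{p=1}^{J+1}\zeta_p\psi_p$, with iid standard normal $\zeta_p$ and Lipschitz functions $\psi_p$ of norm 1 and disjoint supports. Multiply the joint density of the $\zeta_p$ by
$$1-\prod_p\{1(|\zeta_p|\le q_\alpha)-P(|\zeta_p|\le q_\alpha)\}.$$
The $J$-point distributions are unchanged, but $P(\|G\|\le q_\alpha)$ decreases.

*Remark 5.* Two questions remain open. Theorem 3a does not decide whether $c_3(\alpha)\sim\ell$, which concerns coverage alone. For nonconstant $R$, we do not know whether four points bound $\|\mathbf U\|$ from below.

## 4. ASYMPTOTIC CONFIDENCE BANDS

The $J$-point condition can be checked for the kernel estimator by a cumulant expansion, without coupling it to a Gaussian process.

**Theorem 4.** Under assumptions a–d, with $v$ and $R$ given by (2),
$$\liminf_{n\to\infty}P\Big[\,|\mathbf A^T\{\hat{\boldsymbol\beta}(\xi_j)-\bar{\boldsymbol\beta}(\xi_j)\}|\le\frac{(\ell+q_\alpha)v(\xi_j)}{(Nh)^{1/2}}\ \text{ for all }j\Big]\ge1-\alpha.$$

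*Proof.* See Appendix D.

At time $t$, the Bonferroni band is asymptotically wider than this one by the factor

$$\{1+R(t,t)\}^{1/2}=\Big\{1+\frac{\lambda h_0f(t)\rho(t,t)}{\mu_2\sigma^2(t)}\Big\}^{1/2}.$$

Thus intrasubject correlation multiplies the width of a pointwise interval, but only adds a constant to the simultaneous critical value.

*Remark 6.* Theorem 4 illustrates the method; high-dimensional central limit theorems offer another route to it. The conclusion persists when $q_\alpha$ is estimated consistently and $v$ is estimated with uniform relative error $o_p(1/\ell)$. To cover $\mathbf A^T\boldsymbol\beta$ itself on the grid, it suffices to subtract an estimator of the bias with uniform error $o_p((Nh)^{-1/2})$.

## APPENDIX A: PROOF OF THEOREM 1

Throughout the appendixes, $C$ and $c$ are positive constants that may change between occurrences. For an index set $I$, define

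$$F(s)=\frac1{|I|}\sum_{j\in I}e^{sU_j-s^2/2},\qquad V=\log F(1).$$

**Lemma A.1.** Assume the 4-point condition. Let $t\in[0,1]$, and let $m\le\ell$ be an integer tending to infinity. Suppose that distinct members of $I$ differ by at least $b$, that $|I|\ge M^ce^{m^2}$, and that $R(\xi_i,\xi_j)=R(t,t)+O(M^{-c})$ for $i,j\in I$. Then the following hold, uniformly in $t$.

(i) For each fixed real $k$, $\ \sup_{|s|\le m}E\{F(s+k)F(-s)-F(k)\}^2=O(M^{-c})$.

(ii) With probability $1-O(M^{-c})$, $\ |\log F(s)-sV|\le1$ for all integers $|s|\le m$.

(iii) $V=O_p(1)$, and $\log F(s)=sV+o_p(1)$ for each fixed rational $s$.

*Proof.* Expanding the square in (i) gives three products $\prod_pF(s_p)$, with coefficients $1,-2,1$. Each has at most four factors and satisfies $\sum s_p=2k$. By (5), its mean is $\{1+O(M^{-c})\}\exp\{2k^2\kappa_MR(t,t)\}$ times the average, over indices in $I$, of

$$\exp\Big\{\sum_{p<q}s_ps_q1(j_p=j_q)\Big\}.$$

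The products $s_ps_q$ are at most $Cm$, except for the two pairs whose arguments are both $s+k$ or both $-s$. These two pairs are disjoint. Each of them coincides with frequency $1/|I|$ and then contributes at most $e^{m^2+Cm}$. Any coincidence at all has frequency at most $6/|I|$. The average is thus $1+O(M^{-c})$, and the leading terms cancel.

Let $c_1$ be the exponent obtained in (i) for $k=0,1$, and put $c_2=c_1/5$. By the Markov inequality, outside an event of probability $O(mM^{-c_2})$ we have $F(-1)\le M^{c_2}/2$ and

$$|F(s)F(-s)-1|\le M^{-2c_2},\qquad|F(s+1)F(-s)-F(1)|\le M^{-2c_2}$$

for $s=0,\ldots,m$. Then $F(1)\ge M^{-c_2}$, and division gives $F(s+1)/F(s)=F(1)\{1+O(M^{-c_2})\}$. Multiplying these ratios proves (ii) for positive $s$. The first inequality then covers negative $s$.

For fixed $s$, $EF(s)$ is bounded and $F(s)F(-s)\to1$ in probability, so $\log F(s)=O_p(1)$. By (i), $\log F(s+s')=\log F(s)+\log F(s')+o_p(1)$ for fixed $s,s'$. This proves (iii). ∎

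Now take $m=\lceil\ell/3\rceil$, so that $e^{m^2}=M^{2/9+o(1)}$. For each $t$, choose a set $I(t)$ of $\lceil M^{1/2}\rceil$ indices, at least $b$ apart, whose grid points lie within $CM^{-1/2}$ of $t$. Write $F_t$ and $V(t)$ for the resulting statistics. Lemma A.1 applies to them.

**Lemma A.2.** If the $J$-point condition holds with $J\ge4$, then $(V(t_1),\ldots,V(t_J))$ converges in distribution to $(G(t_1),\ldots,G(t_J))$ for any distinct $t_1,\ldots,t_J$.

*Proof.* For fixed rational $s_p$, (5) gives
$$E\prod_pF_{t_p}(s_p)\to E\exp\Big\{\sum_p s_pG(t_p)\Big\}.$$
By the Jensen inequality and (5), each $F_{t_p}(s_p)$ has bounded moments of every order. The products are therefore uniformly integrable. By Lemma A.1(iii), the vector is tight, and every subsequential limit has the Gaussian moment generating function at rational arguments. This identifies the limit. ∎

*Proof of Theorem 1.* Let $\gamma$ be a Hölder exponent of $R$. Put $T_i=\{k2^{-i}:0\le k\le2^i\}$ and $r=\lceil3\gamma^{-1}\log_2\ell\rceil$. Let $\Omega$ be the event that Lemma A.1(ii) holds at every $t\in T_r$. Since $|T_r|$ is bounded by a power of $\ell$, $P(\Omega)\to1$.

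We first bound the deviations from $V$. Let $t(j)$ be a point of $T_r$ nearest to $\xi_j$, and put

$$S=\sum_{j=1}^M\sum_{\pm}e^{\pm3mU_j-9m^2/2}\,F_{t(j)}(\mp m)^3.$$

Apply (5) to each summand, with arguments $\pm(3m,-m,-m,-m)$.

* The arguments sum to 0, so the term involving $R$ contributes at most $\exp(Cm^22^{-r\gamma})=1+o(1)$.
* The cross terms of $D$ involving $j$ are nonpositive.
* Coincidences among the other three indices contribute an average factor of at most $1+3e^{m^2}M^{-1/2}+e^{3m^2}M^{-1}=1+o(1)$.

Hence $ES\le3M$ for large $M$, and $P(S>\ell M)\to0$. On $\Omega\cap\{S\le\ell M\}$, every $j$ satisfies
$$3m|U_j-V(t(j))|\le9m^2/2+\ell^2/2+\log\ell+3.$$
Since $3m=\ell+O(1)$, it follows on this event that

$$\max_j|U_j-V(t(j))|\le\ell+C\ell^{-1}\log\ell.\tag{A.1}$$

Next we control $V$ by chaining. Let $t,t'$ be neighbors in $T_i$, where $1\le i\le r$. Take $s=i^3$, which is at most $m$ for large $M$. By the definition of $\Omega$ and (5),

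$$P\{\Omega,\ V(t)-V(t')>2/i^2\}\le e^{2-2i}E[F_t(s)F_{t'}(-s)]\le C\exp(-2i+Ci^62^{-i\gamma})\le Ce^{-2i}.$$

There are $2^{i+1}$ ordered pairs of neighbors in $T_i$. Sum over $i>i_0$ and use (A.1). For each fixed $i_0\ge1$,

$$\limsup_{M\to\infty}P\Big\{\|\mathbf U\|>\ell+\max_{t\in T_{i_0}}|V(t)|+3/i_0\Big\}\le C(2e^{-2})^{i_0}.\tag{A.2}$$

Each $V(t)$ is tight, so part a follows.

For part b, it suffices to show that $V$ converges to $G$ jointly on $T_{i_0}$, and then to let $i_0\to\infty$ in (A.2). If (5) holds for every $J$, this is Lemma A.2.

If instead $\operatorname{rank}R\le J$, choose distinct $t_1,\ldots,t_J$ such that $G(t)=\sum_pw_p(t)G(t_p)$ for all $t$, with nonrandom $w_p(t)$. Let $V^*$ be a subsequential limit of $V$ on $T_{i_0}\cup\{t_1,\ldots,t_J\}$. By Lemma A.2, $V^*$ has the $J$-dimensional marginals of $G$, and hence the same second moments. Thus $V^*(t)=\sum_pw_p(t)V^*(t_p)$ almost surely, and $V^*$ has the law of $G$.

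The statements about $c_J(\alpha)$ follow from (4), because the preceding bounds hold along every sequence of members of $\mathcal P_J$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Take $I=\{1,\ldots,M\}$ and $m=\lceil\ell/2\rceil$. Since $R$ is constant and $e^{m^2}=M^{1/2+o(1)}$, Lemma A.1 applies. The proof of Lemma A.2 gives $V\to N(0,\tau^2)$ in distribution. We show that, for fixed $x$ and $\delta>0$,

$$P(\max_jU_j\le\ell+x,\ V\ge x+\delta)\to0.\tag{B.1}$$

By tightness of $V$, this implies $\max U_j\ge\ell+V-o_p(1)$. Applying the same result to $-\mathbf U$ gives $\|\mathbf U\|\ge\ell+|V|-o_p(1)$. Theorem 1b supplies the matching upper bound in distribution.

Put $u=\ell+x$ and $\omega=\exp(2m^2-2mu)$, so that $\omega\asymp M^{-1}e^{-2mx}$. Define

$$S_0=\frac1M\sum_j1(U_j>u),\qquad S_1=\frac1M\sum_j1(U_j>u-m)e^{-mU_j-m^2/2},$$

and $\Delta=S_0F(-m)-S_1$. Each term of $\Delta^2$ involves at most four coordinates. We may therefore compute $E\Delta^2$ for $\mathbf U^0$.

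Condition on $G\equiv z$. Then $S_0$, $F(-m)$, and $S_1$ are iid averages with means $p=1-\Phi(u-z)$, $\mu=e^{-mz}$, and $p\mu$. Let $X=1(U_1>u)$ and $Y=e^{-mU_1-m^2/2}$. We have $\operatorname{var}_zX\le p$ and $E_zY^2=\mu^2e^{m^2}$. Also $E_zXY^2\le p\mu^2e^{m^2}$, because $X$ increases and $Y$ decreases with $U_1$. Expanding the product of the two centered averages gives

$$E_z[(S_0-p)^2\{F(-m)-\mu\}^2]\le Cp\mu^2e^{m^2}/M^2\le Cp\mu^2/M.$$

Moreover, $\operatorname{var}_zS_1\le M^{-1}e^{-2m(u-m)-m^2}\le\omega/M$. It follows that

$$E_z\Delta^2\le CM^{-1}(p\mu^2+p^2\mu^2e^{m^2}+\omega).$$

We use the bound $p\le\exp\{-k(u-z)+k^2/2\}$, valid for $k\ge0$. The choice $k=2m$ gives $p\mu^2\le\omega$. The choice $k=(1/2+\epsilon)\ell$, followed by integration over $z$, gives

$$E(p^2\mu^2)e^{m^2}\le\exp\big[\ell^2\{-\tfrac12-\epsilon+(1+2\tau^2)\epsilon^2+o(1)\}\big].$$

This is $o(\omega)$ for small fixed $\epsilon>0$. Hence $E\Delta^2\le C\omega/M$, and

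$$\Delta=O_p(\omega e^{mx}).\tag{B.2}$$

We return to the given $\mathbf U$. Let $\nu$ be the probability measure that puts mass proportional to $e^{mU_j}$ at $U_j-m$. For rational $k$, Lemma A.1(i) and (iii) give

$$\int e^{ky}\,d\nu(y)=e^{k^2/2}\frac{F(m+k)}{F(m)}=e^{k^2/2+kV}+o_p(1).$$

Hence $\nu$, shifted by $-V$, converges weakly in probability to $N(0,1)$. Because $u-2m$ is bounded, the mass $\nu_0$ of the interval $(u-2m,\,u-2m+\delta/4]$ satisfies $1/\nu_0=O_p(1)$.

Keeping only the corresponding terms of $S_1$ gives $S_1\ge\omega e^{-m\delta/2}F(m)\nu_0$. On the event in (B.1) we have $S_0=0$. If the conclusion of Lemma A.1(ii) also holds, then

$$|\Delta|=S_1\ge\omega e^{mx}\,e^{m\delta/2-1}\nu_0.$$

By (B.2), this has probability tending to 0. ∎

## APPENDIX C: PROOF OF THEOREM 3

We replace most of the law of $\mathbf U^0$ by a different mixture of product measures with the same marginals. The replacement comes from an inequality for polynomials.

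For an integer $d$ and small $\theta>0$, put $d'=\lceil\theta d\rceil$. For $w\in[e^{-1},e]$, define

$$Q_\theta(w)=\sum_{i=0}^{d'}\binom{d+d'}{i}(w/e)^{d+d'-i}(1-w/e)^i.$$

This is the probability that a binomial variable with parameters $d+d'$ and $1-w/e$ is at most $d'$. Thus $0\le Q_\theta\le1$. For large $d$, the Chernoff inequality gives

$$Q_\theta\ge1-e^{-\theta d/6}\ \text{ if }\log w\ge1-\theta/3,\qquad Q_\theta\le e^{-\theta d/6}\ \text{ if }\log w\le1-4\theta.\tag{C.1}$$

The exponents of $Q_\theta$ lie in $[d,d+d']$. The absolute values of its coefficients sum to at most $e^{-d}\sum_{i\le d'}\binom{d+d'}{i}2^i$, which is at most $e^{-0.9d}$ when $\theta$ is small.

Fix $\theta<1/200$ so small that these facts hold for both $\theta$ and $15\theta$. Put $Q_+(w)=Q_\theta(w)$, $Q_-(w)=Q_{15\theta}(1/w)$, and $k_0=\lfloor\theta d/12\rfloor$. Define

$$g_3=1-(1-e^{-d/2})(Q_++Q_-),\qquad g_2=1-Q_-+e^{\theta k_0/2}Q_+.$$

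At every $w$, one of $Q_\pm$ is at most $e^{-0.9d}$. Both $g_2$ and $g_3$ are therefore nonnegative.

Let $\mathcal G$ be the set of linear combinations of the powers $w^k$, $|k|\le2d$, that are nonnegative on $[e^{-1},e]$. Write $g^{\otimes J}$ for the function $g(w_1)\cdots g(w_J)$.

**Lemma C.1.** There is a $\delta>0$ such that, for $J=2,3$ and all large $d$,

$$1+e^{-\delta d}\sum_{|k|\le2d}(w^k)^{\otimes J}-(1-1/d)^2g_J^{\otimes J}$$

is a finite sum of functions $g^{\otimes J}$ with $g\in\mathcal G$.

*Proof.* Such sums form a finite-dimensional convex cone. The cone is closed, because it is generated by the compact set $\{g^{\otimes J}:g\in\mathcal G,\ \int g=1\}$, which lies in a hyperplane not containing 0.

Let $T$ be a symmetric $J$-linear form such that $T[g]=T(g,\ldots,g)\ge0$ on $\mathcal G$. Put $B=\sum_kT[w^k]$. By the separation theorem, it suffices to prove that every such $T$ satisfies

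$$(1-1/d)^2T[g_J]\le T[1]+e^{-\delta d}B.\tag{C.2}$$

Let $X$ and $X'$ be independent, each equal to $-1$ with probability $1-1/d$ and to $d-1$ otherwise. They have mean 0, with $EX^2\le d$ and $|EX^3|\le d^2$.

*The case $J=3$.* Write $T_{ijk}=T(w^i,w^j,w^k)$. For $i<j$ and $y=e^{-(j-i)}$, the functions $w^i\pm yw^j$ and $w^j\pm yw^i$ belong to $\mathcal G$. Therefore

$$3y|T_{iij}|\le B+3y^2|T_{ijj}|,\qquad3y|T_{ijj}|\le B+3y^2|T_{iij}|.$$

Since $y\le1/e$, both coefficients are at most $Be^{j-i}$ in absolute value.

For $i<j<k$, apply nonnegativity to
$$w^j\pm\tfrac12e^{-(j-i)}w^i\pm\tfrac12e^{-(k-j)}w^k.$$
By the preceding bounds, every term other than the one containing $T_{ijk}$ is $O(B)$. Choosing the signs gives

$$|T_{ijk}|\le CBe^{k-i},\qquad i\le j\le k.$$

Put $\tilde Q_\pm=(1-e^{-d/2})Q_\pm$. The bounds on exponents and coefficients now give

$$|T(1,\tilde Q_\pm,\tilde Q_\pm)|+|T[\tilde Q_\pm]|\le CBe^{1.1d-1.8d}=CBe^{-0.7d}.$$

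The random function $g=1+X\tilde Q_++X'\tilde Q_-$ lies in $\mathcal G$, and it equals $g_3$ with probability $(1-1/d)^2$. In $ET[g]$, every term linear in $X$ or $X'$ vanishes. Hence

$$(1-1/d)^2T[g_3]\le ET[g]\le T[1]+Cd^2Be^{-0.7d},$$

which proves (C.2).

*The case $J=2$.* Nonnegativity at $w^i\pm e^{-|j-i|}w^j$ gives $|T(w^i,w^j)|\le Be^{|j-i|}$. Thus $T[Q_\pm]\le Be^{-d}$. Put $g_0=1-Q_-$. Averaging $T[1+XQ_-]$ gives

$$(1-1/d)T[g_0]\le T[1]+dBe^{-d}.\tag{C.3}$$

In particular, $T[g_0]\le2B$.

Let $y=e^{-(1-5\theta)k_0}$ and $y'=e^{(1-4\theta)k_0}$. We claim that $yg_0\le w^{k_0}$ and $y'Q_+\le w^{k_0}$.

* The first inequality is immediate when $\log w\ge-(1-5\theta)$. Otherwise, (C.1) with parameter $15\theta$ gives $g_0\le e^{-k_0}$.
* The second is immediate when $\log w\ge1-4\theta$. Otherwise, (C.1) gives $Q_+\le e^{-2k_0}$.

Thus $w^{k_0}\pm(yg_0-y'Q_+)\in\mathcal G$. Adding the two values of $T$ yields

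$$2e^{\theta k_0}T(g_0,Q_+)\le T[w^{k_0}]+y^2T[g_0]+y'^2T[Q_+]\le4B.$$

Consequently,
$$T[g_2]\le T[g_0]+4Be^{-\theta k_0/2}+Be^{\theta k_0-d}.$$
Together with (C.3), this proves (C.2) for any $\delta<\theta^2/24$. ∎

*Proof of Theorem 3.* Put $L=(1+\theta/6)\ell$ and $d=\lfloor\epsilon\ell^2\rfloor$, where $0<\epsilon\le\theta/24$ is chosen below. For $|k|\le2d$, let $z_k=k/L$, and let $f_k$ be the $N(z_k,1)$ density conditioned on $[-L,L]$.

Since $|z_k|\le\theta\ell/12$, the conditioning removes probability $O(M^{-1-c})$. Hence $f_k^{\otimes M}$ is at most $1+O(M^{-c})$ times the unconditioned product density. With $w=e^{x/L}$, we have
$$f_k(x)=b_kw^kf_0(x),\qquad b_0=1,\qquad b_k\ge e^{-z_k^2/2}\ge e^{-2\epsilon d}.$$

Let $\pi$ be the $N(0,\tau^2)$ density. For $|\zeta|\le\ell^{1/2}$ and large $M$, $\pi(\zeta+z_k)\ge e^{-C_0\epsilon d}\pi(\zeta)$, where $C_0>0$ depends only on $\tau$. Set $p_0=1-1/\ell$, and $p_k=e^{-2C_0\epsilon d}$ for $k\ne0$. Then

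$$\sum_kp_k\,\pi(z-z_k)1(|z-z_k|\le\ell^{1/2})\le\{1-1/(2\ell)\}\pi(z).$$

It follows that the law of $\mathbf U^0$ dominates the subprobability density

$$\int_{|\zeta|\le\ell^{1/2}}\pi(\zeta)\sum_kp_k\prod_{j=1}^Mf_k(x_j-\zeta)\,d\zeta.\tag{C.4}$$

Choose $\epsilon$ so that $(2C_0+6)\epsilon<\delta$. Then $p_kb_k^J\ge e^{-\delta d}$ for $k\ne0$. Multiply the expression in Lemma C.1 by $1-2/\ell$ and add the unused nonnegative multiples of $(w^k)^{\otimes J}$. This gives

$$\sum_kp_kf_k^{\otimes J}=\sum_ip_i'\tilde f_i^{\otimes J},\tag{C.5}$$

a finite sum with $p_i'\ge0$ and probability densities $\tilde f_i$ on $[-L,L]$. Its first term has

$$\tilde f_1=g_Jf_0/m_J,\qquad p_1'=\{1-o(1)\}m_J^J,\qquad m_J=\int g_Jf_0.$$

By (C.1), $\int Q_\pm f_0\to0$, so $m_J\ge1-o(1)$. Integrating (C.5) shows that $p_1'\le1+o(1)$. Thus $m_J\to1$ and $p_1'\to1$.

In (C.4), replace $\sum p_kf_k^{\otimes M}$ by $\sum p_i'\tilde f_i^{\otimes M}$. Leave the rest of the law of $\mathbf U^0$ unchanged. By (C.5), the result is the law of a vector $\mathbf U\in\mathcal P_J$. With probability tending to 1, $\mathbf U$ is drawn from the component that is an iid sample from $\tilde f_1$, shifted by at most $\ell^{1/2}$.

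It remains to examine this sample. Let $0<c'<\theta/6$, and note that $(1-\theta/3)L\le(1-\theta/6)\ell$.

For $J=3$, (C.1) gives $g_3\le2e^{-\theta d/6}$ when $(1-c')\ell\le|x|\le L$. The expected number of sample points with $|x|>(1-c')\ell$ is therefore at most $CM^{1-(1-c')^2}e^{-\theta d/6}$.

For $J=2$, (C.1) gives $g_2\ge e^{\theta k_0/2}/2$ when $\ell\le x\le L$. The number of sample points above $(1+c')\ell$ is binomial, with mean at least $M^{1-(1+c')^2-o(1)}e^{\theta k_0/2}$.

Both $d$ and $k_0$ are of exact order $\log M$. For small $c'$, the first mean tends to 0 and the second to infinity. The theorem follows with $c=c'/2$. ∎

## APPENDIX D: PROOF OF THEOREM 4

Define the linearized errors

$$U_j=\frac{1}{(Nh)^{1/2}f(\xi_j)v(\xi_j)}\sum_{i,l}K_{il}(\xi_j)\,\mathbf a^T(\xi_j)\mathbf X_{il}\,\varepsilon_{il}.$$

Separate the products from one visit and from two different visits of the same subject. A change of variables and assumption c give, uniformly,

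$$\operatorname{cov}(U_j,U_{j'})=D_{jj'}+\kappa_MR(\xi_j,\xi_{j'})+O(M^{-c}),$$

where

$$D_{jj'}=\frac1{\mu_2}\int K(y)K\Big(y+\frac{\xi_j-\xi_{j'}}h\Big)dy,\qquad\kappa_M=\frac{h\sum n_i(n_i-1)}{N\lambda h_0}\to1.$$

The matrix $(D_{jj'})$ has the properties required in (5).

Fix $J$, and let $\chi_i$ be the contribution of subject $i$ to $\sum_ps_pU_{j_p}$, where $|s_p|\le2\ell$. The $\chi_i$ are independent with mean 0. Let $\nu_i$ count that subject's visits within $h$ of some $\xi_{j_p}$. Assumption a gives

$$\sum_iE\nu_i^2\le C\Big(Nh+h^2\sum_in_i^2\Big)\le CNh.\tag{D.1}$$

Put $\epsilon_N=C\ell(Nh)^{-1/2}$. Then $|\chi_i|$ is at most $\epsilon_N$ times the sum of $|\varepsilon_{il}|$ over these visits, and $\epsilon_N\max n_i=O(\ell N^{-1/15})$. Conditionally on the times, the Jensen inequality and the exponential moment in assumption b give $E(|\chi_i|^3e^{|\chi_i|}\mid\text{times})\le C(\epsilon_N\nu_i)^3$. By (D.1),

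$$\sum_iE|\chi_i|^3e^{|\chi_i|}=O(\ell^3N^{-1/15}).$$

A Taylor expansion gives $\log Ee^{\chi_i}=E\chi_i^2/2+O(E|\chi_i|^3e^{|\chi_i|})$. Summing over $i$ proves (5) for every fixed $J$.

The same expansion applies to each component of $(Nh)^{-1/2}\sum K_{il}(\xi_j)\mathbf X_{il}\varepsilon_{il}$. A union bound then shows that their maximum over $j$ is $O_p(\ell)$.

By (D.1), each entry of $\hat{\mathbf H}(\xi_j)$ has variance $O(1/(Nh))=O(M^{-4})$. The Chebyshev inequality and assumption c give
$$\max_j\|\hat{\mathbf H}(\xi_j)-f(\xi_j)\boldsymbol\eta(\xi_j,\xi_j)\|=O_p(M^{-c}).$$
Thus (3), evaluated at $\xi_j$, differs from $U_j$ by $o_p(1)$ uniformly in $j$. Theorem 1b and the continuity of the distribution of $\|G\|$ complete the proof. ∎
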